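# When Does OCBA Beat the Allocation It Imitates? Exact Large Deviations Rates for a Fully Sequential Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the large deviations rate of the probability of false selection for OCBA-D, a fully sequential version of the Optimal Computing Budget Allocation algorithm. We work with normal samples of common variance, so that only the sample means drive the allocation. First, we take an initial sample size that is sublinear in the budget. For three designs the rate is exactly $\Delta^2/(12\sigma^2)$, where $\Delta$ is the smallest gap between any two means. For any number of designs it has order $\Delta^2/\sigma^2$ and is at most $5/6$ of the optimal static rate. Next, we take a linear initial sample size and find the exact rate on explicit sets of instances. It can exceed the optimal static rate, by a factor approaching $5/4$. Finally, we show that the advantage survives variance estimation. An existing OCBA algorithm that knows neither means nor variances therefore beats the best static allocation on an open set of instances, for every number of designs above two.

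## 1 Introduction

Ranking and Selection (R&S) uses simulation to find the best of finitely many designs. In its fixed budget form, $T$ simulation runs are divided among $K$ designs so as to make the probability of false selection (PFS) small. Glynn and Juneja [1] found the deterministic static (DS) allocation that maximizes the large deviations (LD) rate of the PFS. That allocation depends on the unknown parameters. The Optimal Computing Budget Allocation (OCBA) algorithm [2] follows an approximation of it, with estimates in place of the parameters.

Wu and Zhou [3] showed that this substitution can be expensive. For OCBA and its fully sequential variants OCBA-D and OCBA-R, a constant initial sample size gives LD rate zero, because an underestimated variance can freeze the best design. A linear initial sample size restores a positive rate. For two designs, where only the variance estimates matter, they proved that no variance-driven algorithm beats the optimal DS allocation. They obtained exact rates for simplified two-design algorithms, and asked whether a sequential algorithm can exceed the optimal DS rate when $K\ge3$.

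Later work has mostly concerned how far adaptive algorithms fall short. No algorithm matches the optimal DS rate on all instances [4, 5]. The closest work is by Li and Wan [6], who study procedures whose allocation converges to the optimal one. Such procedures have rate zero if the variances are unknown or two inferior means tie. With known variances and distinct means, some such procedure has a positive rate. They also show that adding a linear pilot stage can beat equal allocation. For elimination algorithms, LD analyses are given in [7, 8], and [8] gives designs that dominate equal allocation. Li and Gao [9] state that two known-variance OCBA algorithms inherit the static rate of their limiting allocation; Theorem 3.1 shows that the analogous statement fails for OCBA-D.

This paper asks whether estimation error can *help* OCBA. There is a reason to think so. On the rare paths where the best two designs look tied, the estimated allocation moves the budget to those two designs, which a static allocation cannot do. Chen, He and Fu [10] observed numerically that sequential OCBA can outperform the perfectly informed static allocation at finite budgets. We know of no proof of such an advantage in the LD rate, and of no earlier determination of a positive LD rate of OCBA-D with $K\ge3$. The contributions are the following.

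1. For a sublinear initial sample size and a common variance, we find the exact rate on every three-design instance, and the rate up to a universal constant for every $K$. It is always below the optimal DS rate.
2. For a linear initial sample size, we find the exact rate on explicit sets of instances. In a limit with many designs we obtain a complete formula, which says exactly when the optimal DS rate is exceeded.
3. We carry the advantage over to estimated variances. This answers the question of [3] affirmatively, using the algorithm OCBA-D+ proposed there.

Section 2 formulates the problem. Sections 3 and 4 treat sublinear and linear initial sample sizes. Section 5 evaluates the formulas, and Section 6 concludes. Proofs not given in the text are in the appendices.

## 2 Problem Formulation

Let $X_{ir}$ be the $r$th sample of design $i$, and $\bar X_{i,n}$ the mean of its first $n$ samples. An algorithm takes $N_0$ samples of each design, allocates the rest of the budget sequentially, and selects the largest final sample mean.

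**Assumption 2.1.**

(i) $K\ge3$, the $X_{ir}\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent, and $\mu_1>\mu_2\ge\dots\ge\mu_K$.

(ii) $\sigma_1=\dots=\sigma_K=\sigma>0$.

(iii) $N_0=N_0(T)\ge2$ and $N_0/T\to\alpha_0\in[0,1/K)$.

This assumption holds throughout, except that (ii) is dropped in Section 4.3. Put $\delta_j=\mu_j-\mu_{j+1}$ and $\Delta=\min_j\delta_j$. After a common shift we may write
$$\mu_1=\theta,\qquad \mu_2=-\theta,\qquad \mu_i=-D_i\quad(i\ge3),$$
where $\theta=\delta_1/2$. Designs $3,\dots,K$ are called *poor*.

Let $\underline R$ and $\overline R$ be the lower and upper limits of $-T^{-1}\log \mathrm{PFS}(T)$ as $T\to\infty$. When they agree, the common value $R$ is the LD rate. By [1], the best rate of a DS allocation is
$$R^*_{\rm DS}=\max_{w_i>0,\ \sum w_i=1}\ \min_{i\ne1}\frac{(\mu_1-\mu_i)^2}{2(\sigma_1^2/w_1+\sigma_i^2/w_i)}.\tag{2.1}$$
With a common variance, an allocation of rate $\rho/(2\sigma^2)$ must have $w_1+w_2\ge\rho/\theta^2$ and $w_i\ge\rho/(D_i+\theta)^2$ for $i\geq 3$. Hence
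$$2\sigma^2R^*_{\rm DS}\le\Big(\theta^{-2}+\sum_{i\ge3}(D_i+\theta)^{-2}\Big)^{-1}.\tag{2.2}$$

## 3 Analyzing OCBA-D with a Sublinear Initial Sample Size

### 3.1 OCBA-D, Levels and Targets

A *step* is one sampling decision after the initial stage. At a step, $n_i$ and $y_i$ denote the current count and sample mean of design $i$. The *leader* is $b=\arg\max_i y_i$, and the other designs are *challengers*. Final counts and means are written $N_i$ and $x_i$.

With sample variances $S_i^2$, OCBA-D [3] samples a design minimizing $n_i/\hat\beta_i$, where
$$\hat\beta_i=\frac{S_i^2}{(y_b-y_i)^2}\quad(i\ne b),\qquad \hat\beta_b=S_b\Big(\sum_{i\ne b}\hat\beta_i^2/S_i^2\Big)^{1/2}.\tag{3.1}$$
Until Section 4.3, we replace all $S_i^2$ by one common value, either $\sigma^2$ or a pooled estimate. This value cancels, and the algorithm samples a design minimizing $n_i/\beta_i$, where
$$\beta_i=(y_b-y_i)^{-2}\quad(i\ne b),\qquad\beta_b=\Big(\sum_{i\ne b}\beta_i^2\Big)^{1/2}.\tag{3.2}$$

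Call $H=\min_i n_i/\beta_i$ the *level* and $m_i=H\beta_i$ the *target* of design $i$. At every step,
$$m_i\le n_i,\qquad \sqrt{m_i}\,(y_b-y_i)=\sqrt H\quad(i\ne b),\qquad m_b^2=\sum_{i\ne b}m_i^2.\tag{3.3}$$
In particular, $m_i\le m_b\le n_b$ for all $i$. The sampled design has $n_i=m_i$.

### 3.2 Convergence Analysis

**Theorem 3.1.** *Let $\alpha_0=0$, as is the case for constant $N_0$.*

*(i) If $K=3$, the LD rate of OCBA-D exists and equals*
$$R=\frac{\min\{\mu_1-\mu_2,\ \mu_2-\mu_3\}^2}{12\sigma^2}.$$

*(ii) For every $K\ge3$,*
$$\frac{\Delta^2}{430\sigma^2}\le\underline R\le\overline R\le\frac1{\sigma^2}\min\Big\{\frac{\delta_1^2}{12},\ \min_{2\le j<K}\frac{(j-1)\delta_j^2}{8j-4}\Big\}\le\frac56R^*_{\rm DS}.\tag{3.4}$$

The explicit upper bound is at most $\Delta^2/(8\sigma^2)$. So the rate is governed by the closest pair of designs, even if they are the two worst. For $K=3$, equal allocation has rate $\delta_1^2/(12\sigma^2)$, and OCBA-D never improves on it.

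To bound the PFS from above, we show that a false selection forces the data to be far from the true means. Distance is measured by
$$\mathcal E_i(z)=N_i(x_i-z)^2+V_i,\qquad V_i=\max_{1\le n<N_i}\frac{nN_i}{N_i-n}(\bar X_{i,n}-x_i)^2.$$
Let $\bar X'_{i,n}$ be the mean of samples $n+1,\dots,N_i$. Expanding the squares gives
$$\mathcal E_i(z)=\max_{1\le n<N_i}\big\{n(\bar X_{i,n}-z)^2+(N_i-n)(\bar X'_{i,n}-z)^2\big\}.\tag{3.5}$$
Thus $n_i(y_i-z)^2\le\mathcal E_i(z)$ at every step, a fact used repeatedly below. Put $C_i=\mathcal E_i(\mu_i)$ and $C=\sum_iC_i$.

**Definition 3.1.** A *run* is any sequence of sampling decisions and real observations, with initial sample size $N_0(T)$ and total size $T$, in which the sample means are always distinct. It has *slack* $s\ge 1$ if the design sampled at each step satisfies $n_i+1\le m_i+s$. A number $\rho\ge0$ is a *certificate* if $C\ge\rho T-o(T)$ along every sequence of falsely selecting runs with $T\to\infty$ and slack $o(T)$.

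This definition involves no probability. OCBA-D almost surely produces a run with slack 1. Larger slack will absorb variance estimation in Section 4.3.

**Lemma 3.1.** *(i) For any algorithm and any variances,*
$$\mathbb P(C\ge c)\le T^{2K}\,\mathbb P\big(\chi^2_{2K}\ge c/\max_i\sigma_i^2\big).$$
*(ii) Let $\rho$ be a certificate and $\rho'<\rho$. There is $\varsigma>0$ such that, for large $T$, every falsely selecting run with slack $\varsigma T$ has $C\ge\rho'T$. Consequently, OCBA-D has $\underline R\ge\rho/(2\sigma^2)$.*

**Proposition 3.1.** *For $K=3$ and any $\alpha_0\in[0,1/3)$, the following number is a certificate:*
$$\min\Big\{\frac{(1-\alpha_0)\delta_1^2}4,\ \ \frac{(1-\alpha_0)\delta_2^2}6,\ \ \frac{(1-4\alpha_0)\Delta^2}6+\alpha_0\delta_2^2\Big\}.$$

**Proposition 3.2.** *For every $K\ge 3$ and $\alpha_0=0$, the number $\Delta^2/215$ is a certificate.*

To bound the PFS from below, we use the standard change of measure [11], applied to tracking rules in [6, 12]. Here the alternative means must be allowed to vary with the sample index.

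**Lemma 3.2.** *Under $\mathbb Q=\mathbb Q_T$, let the $X_{ir}$ be independent $\mathcal N(\nu_{ir},\sigma^2)$. If the $\mathbb Q$-probability of selecting design 1 tends to zero, then*
$$2\sigma^2\overline R\le\limsup_{T\to\infty}\frac1T\,\mathbb E_{\mathbb Q}\sum_i\sum_{r\le N_i}(\nu_{ir}-\mu_i)^2.$$

We apply it to two scenarios.

1. *Freezing.* The best design starts with a very low sample mean and is never sampled again, because two other designs look close and keep the level low. This adapts the freezing argument of [3] from variances to means.
2. *Late overtaking.* The worst design starts with a very low sample mean and is ignored until the budget is nearly spent. It then has so few samples that a short lucky streak makes it the winner.

The second scenario determines the rate in Theorem 3.1(i) whenever $\delta_1<\delta_2$, however bad design 3 is.

*Proof of Theorem 3.1.* The lower bounds follow from Lemma 3.1 and Propositions 3.1 and 3.2. It remains to prove the last two inequalities in (3.4). Take $\sigma=1$ and $G=\log T$. By a union bound, the event
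$$\Big|\sum_{r\le n}(X_{ir}-\nu_{ir})\Big|\le G\sqrt n\quad\text{for all }i\text{ and all }n\le T\tag{3.6}$$
has $\mathbb Q$-probability tending to one, and we work on it. The terms with $r>N_0$ in Lemma 3.2 will be bounded, so their contribution off this event is $o(T)$.

Suppose the leader $b$ and a challenger $i$ have constant means $\nu_b$ and $\nu_i$ under $\mathbb Q$. Then (3.3) gives
$$\big|\sqrt H-\sqrt{m_i}(\nu_b-\nu_i)\big|\le2G.\tag{3.7}$$

To *freeze a design at $h>0$*, give its first $N_0$ samples mean $-L$, where $L=\sqrt{hT/N_0}$. This adds $hT+o(T)$ to the sum in Lemma 3.2. Note that $G+\sqrt{N_0}=o(\sqrt T)$. Hence, until some frozen design is sampled again, each frozen design is a challenger with $n_i/\beta_i=hT+o(T)$.

*Freezing.* Fix $2\le j<K$, put $g=\delta_j/(2j-1)$, and take $h>g^2/2$. Freeze designs $1,\dots,j-1$ at $h$. Move the means of designs $j$ and $j+1$ towards each other by $(\delta_j-g)/2$ each. Leave everything else unchanged.

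Consider a step before which no frozen design has been resampled. If $b>j$, then (3.7) with $i=j$ gives $\sqrt H\le2G$. If $b=j$, then $m_{j+1}\le\min\{n_j,n_{j+1}\}\le T/2$, so $\sqrt H\le g\sqrt{T/2}+2G$. In both cases, for large $T$, the level is below the ratio $n_i/\beta_i$ of every frozen design. Thus design 1 is neither resampled nor selected. Lemma 3.2, with $h\downarrow g^2/2$, gives
$$2\overline R\le\frac{(j-1)g^2}2+\frac{(\delta_j-g)^2}4=\frac{(j-1)\delta_j^2}{4j-2}.$$
If two means tie, this bound is zero for some $j$, and we are done. Assume from now on that the means are distinct.

*Late overtaking.* Put $g=\delta_1/3$, $\nu_1=\mu_1-g$, $\nu_2=\mu_2+g$, and $\nu_i=\mu_i$ for $3\le i<K$. Let $\beta_i^\nu$, $i<K$, be the weights (3.2) of the $(K-1)$-design instance $\nu$. Then $\beta_1^\nu\ge\beta_2^\nu=g^{-2}$. Fix $\zeta\in(0,1)$ and freeze design $K$ at
$$h=(1-\zeta)\Big/\sum_{i<K}\beta_i^\nu\ \le\ g^2/2.$$
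Give its later samples mean $\nu_1+1$. There are three kinds of step.

* If $b=1$, then (3.7) gives $m_i=H\beta_i^\nu+o(T)$ for $1<i<K$. Hence $H\beta_1^\nu-o(T)\le m_1\le H\beta_1^\nu+m_K+o(T)$. Also, $n_K(\nu_1-y_K)\le N_0(\nu_1+L)+G\sqrt{n_K}$ by (3.6). Therefore
$$\sqrt H=\sqrt{m_K}(y_1-y_K)\le2G+\sqrt{N_0}(\nu_1+L)=\sqrt{hT}+o(\sqrt T).$$
* If $1<b<K$, then (3.7) with $i=1$ gives $\sqrt H\le2G$. By (3.7) again, all challengers $i<K$ have $m_i=O(G^2)$. So $m_b\le m_K+o(T)$.
* If $b=K$, then $m_i\le m_K$ for all $i$.

Consequently, $N_i\le hT\beta_i^\nu+N_K+o(T)$ for every $i<K$. Summing gives $N_K\ge\zeta T/K-o(T)$. Since $N_0L=o(T)$, it follows that $x_K=\nu_1+1+o(1)$.

At the first step that samples design $K$, the level is $hT+o(T)$, so the leader is design 1. At that step $n_i\ge m_i\ge hT\beta_i^\nu-o(T)$ for every $i<K$. Hence $x_i=\nu_i+o(1)$ for these designs, design $K$ is selected, and $N_K\le\zeta T+o(T)$. Lemma 3.2 gives
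$$2\overline R\le g^2+g^2/2+\zeta(\nu_1+1-\mu_K)^2.$$
Letting $\zeta\downarrow0$ yields $\overline R\le\delta_1^2/12$.

*Comparison with $R^*_{\rm DS}$.* Rescale the means so that the minimum in (3.4) is $1/2$. Then $\delta_1\ge\sqrt6$ and all $\delta_j\ge2$. So $(\mu_1-\mu_i)^2\ge4(i-1)^2+3$ for $i\ge3$. Take $w_1=w_2=1/3$ and $w_i=1/(4(i-1)^2)$ for $i\ge 3$. Every ratio in (2.1) is then at least $1/2$, while
$$\sum_iw_i\le\frac23+\frac14\Big(\frac{\pi^2}6-1\Big)<\frac56.$$
Normalizing $w$ gives $R^*_{\rm DS}\ge3/5$, as required. ∎

## 4 Characterizing the LD Rate with a Linear Initial Sample Size

Both scenarios need a design with very few samples, so a linear $N_0$ makes them more expensive. Throughout this section, $\alpha_0>0$ and
$$\rho_0=\big(1-(K-2)\alpha_0\big)\theta^2.$$

**Proposition 4.1.** *Every algorithm of the form described in Section 2 has $\overline R\le\rho_0/(2\sigma^2)$.*

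*Proof.* In Lemma 3.2, give designs 1 and 2 the means $-\zeta$ and $\zeta$, where $\zeta>0$. Since $N_0\to\infty$, design 1 is selected with $\mathbb Q$-probability tending to zero. The sum in the lemma is at most $(T-(K-2)N_0)(\theta+\zeta)^2$. Let $\zeta\downarrow0$. ∎

This ceiling corresponds to spending the whole sequential budget on the best two designs. We now show that OCBA-D can attain it.

### 4.1 Three Designs

**Theorem 4.1.** *Let $K=3$ and $\delta_2=k\delta_1$, where $k^2\ge3/2$. If $1/(12k^2-5)\le\alpha_0<1/3$, then OCBA-D has*
$$R=\frac{(1-\alpha_0)\delta_1^2}{8\sigma^2}.$$
*If also $\alpha_0<1/(4(k+1)^2+1)$, then $R>R^*_{\rm DS}$. Such an $\alpha_0$ exists for every $k\ge2$.*

*Proof.* Under the first set of conditions, the first term in Proposition 3.1 is the smallest, and it equals $\rho_0$. Lemma 3.1 and Proposition 4.1 give the rate. The comparison follows from (2.2). Finally, $12k^2-5>4(k+1)^2+1$ for $k\ge2$. ∎

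### 4.2 Any Number of Designs

Define $W(h)=\sum_{i\ge3}\max\{\alpha_0,h/D_i^2\}$. This is roughly the share of the budget that the poor designs receive if the level reaches $hT$.

**Theorem 4.2.** *For every $\epsilon\in(0,1)$ there is $\eta>0$, depending only on $\epsilon$, with the following property. If $\theta\le\eta D_3$ and*
$$\epsilon\theta^2\le\rho\le\rho_0,\qquad(1+\epsilon)\rho\le2\alpha_0D_3^2,\qquad W\big(2(1+\epsilon)\rho\big)\le1,\tag{4.1}$$
*then $\rho$ is a certificate. In particular, if (4.1) holds for $\rho=\rho_0$, then OCBA-D has*
$$R=\frac{(1-(K-2)\alpha_0)\,\delta_1^2}{8\sigma^2}.$$

The next result shows that the constants in all three upper restrictions on $\rho$ are sharp.

**Theorem 4.3.** *Fix $\theta,\lambda>0$ and $f\in(0,1)$. For each $K$, let $\alpha_0=f/K$ and $D_3=\dots=D_K=D$, where $D^2=(K-2)\theta^2/\lambda$. As $K\to\infty$,*
$$\underline R,\ \overline R\ \longrightarrow\ \frac{\theta^2}{2\sigma^2}\min\Big\{1-f,\ \frac{2f}\lambda,\ \frac1{2\lambda}\Big\},\qquad R^*_{\rm DS}\ \longrightarrow\ \frac{\theta^2}{2\sigma^2}\cdot\frac1{1+\lambda}.\tag{4.2}$$
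*The ratio of these limits exceeds one if and only if*
$$\lambda<1\quad\text{and}\quad\frac12\cdot\frac\lambda{1+\lambda}<f<\frac\lambda{1+\lambda}.$$
*Its maximum is $5/4$, attained at $\lambda=2/3$ and $f=1/4$.*

Here $f$ is the share of the budget spent on the initial stage, and $\lambda/(1+\lambda)$ is the limiting share that the optimal DS allocation gives to the poor designs. OCBA-D wins when that share is below one half and the initial stage supplies between half of it and all of it.

*Proof of Theorem 4.3.* Take $\sigma=1$. Let $\rho/\theta^2$ be any positive number below the minimum in (4.2). For a small fixed $\epsilon$, condition (4.1) holds for all large $K$, and $\theta/D\to0$. Theorem 4.2 and Lemma 3.1 give the lower bound.

Proposition 4.1 gives the upper bound $1-f$. For the other two, we apply Lemma 3.2 at fixed $K\ge4$, changing only the means of designs 1 and 2. On the event (3.6), $y_i=\nu_i+o(1)$ uniformly over all steps. In both constructions design 1 is therefore not selected.

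First take $\nu_1=\nu_2=-D-\theta$. The leader is poor and has a challenger within $o(1)$ of it, so $H=o(T)$. Then $m_1,m_2=o(T)$, and neither design is resampled. Hence
$$2\overline R\le\alpha_0\big((D+2\theta)^2+D^2\big),$$
which tends to $2f\theta^2/\lambda$.

Next take $\nu_2=-\nu_1=z>0$, so that design 2 always leads. The poor targets sum to at most $T$, so $H\le(1+o(1))T(D+z)^2/(K-2)$. Using $m_1\le m_2=H\beta_2$, we obtain
$$2\overline R\le2(z+\theta)^2\max\Big\{\alpha_0,\ \frac{(D+z)^2}{K-2}\Big(\frac1{(2z)^4}+\frac{K-2}{(D+z)^4}\Big)^{1/2}\Big\}.$$
As $K\to\infty$, this tends to $(z+\theta)^2\theta^2/(2\lambda z^2)$. Now let $z\to\infty$.

For $R^*_{\rm DS}$, the upper bound follows from (2.2). It is attained in the limit by $w_1=w_2=1/(2+2\lambda)$, with equal weights on the poor designs.

The condition for a ratio above one is read off from (4.2). Maximizing the ratio over $f$ gives $\min\{2(1+\lambda)/(2+\lambda),\,(1+\lambda)/(2\lambda)\}$, at $f=\lambda/(2+\lambda)$. The first term increases in $\lambda$, the second decreases, and both equal $5/4$ at $\lambda=2/3$. ∎

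### 4.3 Estimated Variances

We now turn to OCBA-D+ of [3], which uses the individual sample variances in (3.1) and $N_0=\lfloor\alpha_0T\rfloor$. The true variances may differ. An instance is a point $(\mu_i,\sigma_i)_{i\le K}$ of $\mathbb R^K\times(0,\infty)^K$.

**Theorem 4.4.** *The following statements hold for OCBA-D+.*

*(i) Suppose $(\mu,\alpha_0)$ satisfies the conditions for the exact rate in Theorem 4.1 or 4.2. On the instance with means $t\mu$ and common variance $\sigma^2$, both $\underline R/t^2$ and $\overline R/t^2$ tend to $\rho_0/(2\sigma^2)$ as $t\downarrow0$.*

*(ii) For every $K\ge3$ and every sufficiently small $\alpha_0>0$, we have $\underline R>R^*_{\rm DS}$ on a nonempty open set of instances. For $K=3$, every $\alpha_0<1/37$ works.*

*(iii) Let $c<5/4$ and $\alpha_0=1/(4K)$. For all large $K$, we have $\underline R>cR^*_{\rm DS}$ on a nonempty open set of instances.*

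*Proof.* Let $\rho$ be a certificate for $(\mu,\alpha_0)$. Take $0<\rho'<\rho$, and take $\varsigma$ from Lemma 3.1(ii). Put $q=(1+\varsigma/2)^{1/2}$.

Suppose all the sample variances used lie in $[\sigma^2/q,\,q\sigma^2]$. Then $\hat\beta_i/(\sigma^2\beta_i)\in[1/q,q]$ for every $i$, so the sampled design has $n_i\le q^2m_i$. The run therefore has slack $\varsigma T$ for large $T$. If every $\sigma_i^2/\sigma^2$ lies in $[q^{-1/2},q^{1/2}]$, the chi-square Chernoff bound, summed over $n\ge N_0$, shows that the supposition fails with probability at most $e^{-\kappa T}$ for large $T$. The constant $\kappa>0$ does not depend on the means.

Rescaling the observations leaves the targets unchanged. So a falsely selecting run with slack $\varsigma T$ has $\sum_i\mathcal E_i(t\mu_i)\ge t^2\rho'T$. Let the true means $\mu'_i$ satisfy $|\mu'_i-t\mu_i|\le t\xi$, where $\xi<\min\{\theta,\sqrt{\rho'}\}$. Design 1 is still best, and the triangle inequality gives $\sum_i\mathcal E_i(\mu_i')\ge t^2(\sqrt{\rho'}-\xi)^2T$. By Lemma 3.1(i),
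$$\underline R\ge\min\Big\{\kappa,\ \frac{t^2(\sqrt{\rho'}-\xi)^2}{2\max_i\sigma_i^2}\Big\}.\tag{4.3}$$
For small $t$, the second term is the minimum. Taking $\xi=0$ and $\rho'\uparrow\rho=\rho_0$, and using Proposition 4.1, proves (i).

The function $R^*_{\rm DS}$ is continuous in the instance and scales as $t^2$. By (4.3), it therefore suffices for (ii) and (iii) to find a common-variance instance with a certificate exceeding $2\sigma^2R^*_{\rm DS}$ and $2c\sigma^2R^*_{\rm DS}$, respectively. The proof of Theorem 4.3 provides one for (iii).

For (ii), fix $K$ and take $D_i^2=3\theta^2/(4\alpha_0)$ for all $i\ge3$. For small $\alpha_0$, Theorem 4.2 applies with $\epsilon=1/2$ and $\rho=\rho_0$. As $\alpha_0\downarrow0$, (2.2) gives
$$2\sigma^2R^*_{\rm DS}\le\Big(1-\big(\tfrac43+o(1)\big)(K-2)\alpha_0\Big)\theta^2<\rho_0.$$
For $K=3$ and $\alpha_0<1/37$, choose a real $k\ge2$ with $4(k+1)^2+1<1/\alpha_0\le12k^2-5$, and use the certificate from Theorem 4.1. ∎

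## 5 Numerical Illustration

The table evaluates the formulas above in units of $\delta_1^2/(8\sigma^2)$, the optimal rate when only the best two designs are present. No simulation is involved.

| Instance | OCBA-D, sublinear $N_0$ | Optimal DS | OCBA-D, linear $N_0$ |
|---|---|---|---|
| $K=3$, $\delta_2=2\delta_1$ | $2/3$ | $\le36/37$ | $42/43$ at $\alpha_0=1/43$ |
| $K=3$, $\delta_2=3\delta_1$ | $2/3$ | $\le64/65$ | $102/103$ at $\alpha_0=1/103$ |
| Limit (4.2), $\lambda=1/4$ | $0$ | $4/5$ | $8/9$ at $f=1/9$ |
| Limit (4.2), $\lambda=2/3$ | $0$ | $3/5$ | $3/4$ at $f=1/4$ |
| Limit (4.2), $\lambda=2$ | $0$ | $1/3$ | $1/4$ at $f=1/2$ |

With three designs the gain is small, because the static allocation spends little on design 3. It becomes substantial with many poor designs. In the last row, no choice of $f$ reaches the static rate.

## 6 Conclusion and Future Work

The effect of estimating the means depends on the initial sample size. With a common variance and a sublinear $N_0$, OCBA-D loses at least one sixth of the optimal static rate on every instance. With a suitable linear $N_0$, it can gain almost one quarter. Several questions remain.

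1. **A complete formula.** For $K\ge4$ and sublinear $N_0$, we have determined the rate only up to a universal constant. For $K=3$ and $\alpha_0>0$, it is open outside the range of Theorem 4.1.
2. **General variances.** Theorem 4.4 covers nearly equal variances and gaps that are small relative to the noise. We do not claim that $5/4$ is the largest gain outside the family of Theorem 4.3.
3. **Other algorithms.** Batch OCBA and OCBA-R need not have small slack, so they are not covered. Late overtaking also exploits selection by the largest sample mean, and another final selection rule might prevent it.

## Appendix A: Proofs for Section 3

*Proof of Lemma 3.1.* For each design, fix a final count and a split point in (3.5). There are at most $T^{2K}$ choices. For each choice the $2K$ block means are independent, so the resulting sum is at most $\max_i\sigma_i^2$ times a $\chi^2_{2K}$ variable. A union bound gives (i).

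If the first claim in (ii) failed, we could choose for every integer $l$ a counterexample with $\varsigma=1/l$ and $T\ge l$. This sequence would contradict Definition 3.1. The rate bound follows from (i) and $\log\mathbb P(\chi^2_{2K}\ge u)\sim-u/2$. ∎

*Proof of Lemma 3.2.* By the chain rule, the Kullback–Leibler divergence of the law of the observed history under $\mathbb Q$ from its true law is $(2\sigma^2)^{-1}\mathbb E_{\mathbb Q}\sum_i\sum_{r\le N_i}(\nu_{ir}-\mu_i)^2$. By data processing, it is at least $\mathbb Q(\text{design 1 is not selected})\log(1/\mathrm{PFS})-\log2$. ∎

The remaining arguments are deterministic. To verify that $\rho$ is a certificate, we may pass to subsequences and assume $C\le\rho T$. Note that either $N_i=N_0$, or $N_i\le m_i+s$ at the last step that samples $i$. Write
$$E_j=\mathcal E_j(0)\ \ (j=1,2),\qquad N=\min\{N_1,N_2\},\qquad I=|N_1-N_2|.$$
To each step assign the number $(\sum_{i\ge3}m_i^2)^{1/2}$ if $b\le2$, and the number $m_b$ if $b\ge3$. Let $U$ be the largest of these numbers. Every poor target is always at most $U$.

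**Lemma A.1.** *Let $\{j,j'\}=\{1,2\}$ with $N_j\ge N_{j'}$.*

*(a) $I\le U+s$.*

*(b) $C_1+C_2\ge2\theta^2N+E_{j'}+(\sqrt{E_j}-\theta\sqrt I)^2-2\theta N(x_1-x_2)$.*

*(c) At a step with $b\le2$, every $i\ge3$ satisfies $\sqrt{m_i}\,D_i\le\sqrt{E_1}+\sqrt{E_2}+\sqrt{C_i}$.*

*(d) Suppose $C=O(T)$, and $x_k\ge x_1\ge\max\{x_2,\mu_k\}$ for some $k\ge3$. With $M=(N-U-s-T^{3/4})_+$,*
$$C_k\ge N_k(x_1-\mu_k)^2+M(x_1-x_2)^2-o(T).$$

*Proof.* (a) If $I>0$, consider the last step that samples $j$. If $b=j$, then $m_j\le m_{j'}+U$. If $b=j'$, then $m_j\le m_{j'}$. If $b\ge3$, then $m_j\le U$. In every case $N_j\le N_{j'}+U+s$.

(b) Expanding the squares gives
$$C_1+C_2=E_1+E_2+\theta^2(2N+I)-2\theta(N_1x_1-N_2x_2).$$
Now use $N_1x_1-N_2x_2\le N(x_1-x_2)+I|x_j|$ and $I|x_j|\le\sqrt{IE_j}$.

(c) Let $b'$ be the other member of $\{1,2\}$. By (3.3), and since $m_i,m_{b'}\le n_b$,
$$-\sqrt{m_i}\,y_i=(\sqrt{m_{b'}}-\sqrt{m_i})\,y_b-\sqrt{m_{b'}}\,y_{b'}\le\sqrt{E_b}+\sqrt{E_{b'}}.$$
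Add the inequality $\sqrt{m_i}(y_i+D_i)\le\sqrt{C_i}$.

(d) Since $x_k\ge x_1\ge\mu_k$,
$$C_k\ge N_k(x_1-\mu_k)^2+\mathcal E_k(x_1).\tag{A.1}$$
This settles the case $M=0$, so let $M>0$. Some step samples design 1 or 2. Otherwise $N=N_0$ and the first step gives $N_0\le U+s$, which forces $M=0$.

At the last such step, the sampled design has target at least $N-s>U$. Hence $b\le2$ and $m_{b'}\ge m_b-U\ge M$. It follows that
$$\sqrt{n_k}(y_b-y_k)\ge\sqrt H\ge\sqrt M\,|y_1-y_2|.$$
The term $n=N_i-1$ in $V_i$ shows that, at this step, $|y_i-x_i|\le\sqrt C/(N-1)=O(T^{-1/4})$ for $i=1,2$. As $x_1\ge x_2$, we also have $y_b=x_1+O(T^{-1/4})$. Thus
$$\sqrt M(x_1-x_2)\le\sqrt{\mathcal E_k(x_1)}+O(T^{1/4}).$$
Square this, note that $\mathcal E_k(x_1)\le C_k=O(T)$, and apply (A.1). ∎

*Proof of Proposition 3.1.* Here $U$ is the largest target that design 3 ever has. So $U\le N_3\le N_0+U+s$. Also, $m_3\le m_1+m_2$ at every step, so $N_3\le N_1+N_2+s$. A false selection falls into one of three cases.

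*Case 1: $x_1<x_2$.* We first check that Lemma A.1(c) also holds when $b=3$. If $y_3\ge0$, this is immediate. Otherwise $y_1,y_2<y_3<0$, and
$$-\sqrt{m_3}\,y_3\le(\sqrt{m_1}+\sqrt{m_2})|y_3|\le\sqrt{E_1}+\sqrt{E_2},$$
which gives (c) as before.

Apply (c) at a step with $m_3=U$. Using $D_3=\theta+\delta_2$ and (a), we get
$$\sqrt{E_{j'}}+(\sqrt{E_j}-\theta\sqrt I)+\sqrt{C_3}\ge\delta_2\sqrt U-\theta\sqrt s.$$
By (b) and the Cauchy–Schwarz inequality,
$$C\ge2\theta^2N+\frac{\delta_2^2U}3-o(T)\ge(2N+2U)\min\Big\{\frac{\delta_1^2}4,\frac{\delta_2^2}6\Big\}-o(T).$$
Finally, $T=2N+I+N_3\le2N+2U+N_0+2s$, so $2N+2U\ge(1-\alpha_0)T-o(T)$.

*Case 2: $x_3>x_1>x_2$ and $x_1\ge\mu_2$.* The numbers $\mu_1-x_1$, $x_1-x_2$ and $x_2-\mu_2$ sum to $\delta_1$. By (d),
$$\begin{aligned}C&\ge M\big[(\mu_1-x_1)^2+(x_1-x_2)^2+(x_2-\mu_2)^2\big]+N_3\delta_2^2-o(T)\\&\ge M\Delta^2/3+N_3\delta_2^2-o(T).\end{aligned}$$
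By (a) and $U\le N_3$, we have $T\le2M+4N_3+o(T)$. Hence
$$C\ge(T-4N_3)\Delta^2/6+N_3\delta_2^2-o(T).$$
The main term is nondecreasing in $N_3$, and $N_3\ge N_0$. This gives the third term of the certificate.

*Case 3: $x_3>x_1>x_2$ and $u:=\mu_2-x_1>0$.* Then
$$C\ge N_1(\delta_1^2+u^2)+N_2u^2+N_3(\delta_2-u)_+^2\ge N_1\delta_1^2+(N_3-s)\delta_2^2/2.$$
By (a), $T\le2N_1+2N_3+s$. So $C\ge T\min\{\delta_1^2/2,\delta_2^2/4\}-o(T)$, which is enough. ∎

*Proof of Proposition 3.2.* Assume $\Delta>0$. Let $k\ne1$ be the selected design and put $a_i=\sqrt{C_i}$. By (3.3), every challenger satisfies
$$\big|\sqrt H-\sqrt{m_i}(\mu_b-\mu_i)\big|\le a_b+a_i.\tag{A.2}$$
If $b\ge2$, taking $i=b-1$ gives $\sqrt H\le a_b+a_{b-1}$. If $b=1$, then $m_k\le\min\{N_1,N_k\}$ and $x_k>x_1$ give $\sqrt{m_k}(\mu_1-\mu_k)\le a_1+a_k$. Taking $i=k$ then gives $\sqrt H\le2a_1+2a_k$.

Put $A_1=3a_1+2a_k$, and $A_b=2a_b+a_{b-1}$ for $b\ge2$. Then $\sum_bA_b^2\le13C+9C=22C$. By (A.2), a challenger $i$ of leader $b$ has
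$$m_i\le\Phi_{ib}:=\frac{(A_b+a_i)^2}{\Delta^2(i-b)^2},$$
and the leader has $m_b\le\sum_{i\ne b}\Phi_{ib}$. Sum over all designs, and apply Minkowski's inequality to the sum over ordered pairs:
$$T\le K(N_0+s)+2\sum_{(i,b):\,i\ne b}\Phi_{ib}\le o(T)+\frac{2\pi^2}3(\sqrt{22}+1)^2\frac C{\Delta^2}\le o(T)+\frac{215\,C}{\Delta^2}.\qquad∎$$

## Appendix B: Proof of Theorem 4.2

Rescale so that $\theta=1$. Then $\epsilon\le\rho\le1$ and $D_3\ge1/\eta$. Assume that $C\le\rho T$ and that $T$ is large. Constants in $O(\cdot)$ depend only on $\epsilon$. Write
$$\gamma=\epsilon/4,\qquad E=E_1+E_2,\qquad C_{\rm p}=\sum_{i\ge3}C_i.$$
The triangle inequality gives
$$\sqrt E\le\sqrt C+\sqrt{N_1+N_2}\le2\sqrt T.\tag{B.1}$$
Since $(1+\epsilon)^{-1/2}<1-\gamma$, the second condition in (4.1) gives $\sqrt{C/(2N_0)}\le(1-\gamma)D_3$. As $\mu_1+\mu_2=0$, at every step
$$y_b\ge\max\{y_1,y_2\}\ge\frac{y_1+y_2}2\ge-\sqrt{\frac C{2N_0}}\ge-(1-\gamma)D_3.\tag{B.2}$$

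**Step 1: the targets of poor designs.** For $i\ge3$, put
$$B_i=\big(\sqrt{2E}+\sqrt{C_i}/\gamma\big)^2/D_i^2.$$
We claim that $m_i\le B_i$ if $b\le2$ or $b=i$, and that $m_i\le\max\{B_i,3N_0/4\}$ otherwise.

For $b\le2$, this follows from Lemma A.1(c). For $b=i$, (B.2) gives $y_i+D_i\ge\gamma D_i$, so $m_i\gamma^2D_i^2\le C_i$. Now let $b\ge3$ and $b\ne i$. By (3.3),
$$\sqrt{m_i}(y_b+D_i)\le\sqrt H+\sqrt{C_i}.\tag{B.3}$$

If $y_b<0$, let $l\in\{1,2\}$ have the larger sample mean. Then $-D_i<y_l<y_b<0$, so
$$\sqrt H=\sqrt{m_l}\,|y_l|\,\big(1-|y_b|/|y_l|\big)\le\sqrt E\,\big(1-|y_b|/D_i\big).$$
Dividing (B.3) by $1-|y_b|/D_i\ge\gamma$ proves $m_i\le B_i$.

If $y_b\ge0$, choose $l\in\{1,2\}$ with $E_l\le E/2$. Then $\sqrt H=\sqrt{m_l}(y_b-y_l)\le\sqrt{n_b}\,y_b+\sqrt{E/2}$. When $m_i>3N_0/4$,
$$\sqrt{n_b}\,y_b\le\sqrt{C_b}-\sqrt{n_b}\,D_b\le(\sqrt2-1)\sqrt{N_0}\,D_3\le\tfrac12\sqrt{m_i}\,D_i.$$
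So (B.3) gives $\sqrt{m_i}\,D_i\le\sqrt{2E}+2\sqrt{C_i}$. This proves the claim.

**Step 2: the budget left for the best two designs.** Step 1 gives
$$N_i\le\max\{N_0,B_i\}+s\quad(i\ge3),\qquad U\le\Big(\sum_{i\ge3}B_i^2\Big)^{1/2}.$$
Moreover, $B_iD_i^2\le(2+\epsilon)E+O(C_i)$. The third condition in (4.1) implies $\sum_{i\ge3}D_i^{-2}\le1/(2\epsilon)$, so $\sum_{i\ge3}D_i^{-4}=O(\eta^2)$. Hence
$$U=O(\eta)(E+C_{\rm p}),\qquad\sum_{i\ge3}N_i\le T\,W\big((2+\epsilon)E/T\big)+O(\eta^2)C_{\rm p}+o(T).\tag{B.4}$$

The function $1-W$ is concave. It equals $\rho_0\ge\rho$ at zero and is nonnegative at $2(1+\epsilon)\rho$. Therefore
$$(1-W(h))_+\ge\rho-\frac h{2(1+\epsilon)}\qquad\text{for all }h\ge0.$$
Combine this with (B.4), with $N_1+N_2\ge0$, and with $(2+\epsilon)/(2+2\epsilon)\le1-\gamma$. The result is
$$N_1+N_2+E\ge\rho T+\gamma E-O(\eta^2)C_{\rm p}-o(T).\tag{B.5}$$

By Lemma A.1(a) and (B.4), $\sqrt{IE}\le O(\sqrt\eta)(E+C_{\rm p})+o(T)$. With $g=x_1-x_2$, Lemma A.1(b) thus gives
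$$C_1+C_2\ge N_1+N_2+E-2Ng-O(\sqrt\eta)(E+C_{\rm p})-o(T).\tag{B.6}$$

**Step 3: design 2 finishes above design 1.** Here $g<0$. By (B.5) and (B.6),
$$C\ge\rho T+\gamma E+C_{\rm p}-O(\sqrt\eta)(E+C_{\rm p})-o(T).$$
For small $\eta$, this is at least $\rho T-o(T)$.

**Step 4: $x_k>x_1>x_2$ for a poor design $k$.** Put $v=(N_1+N_2)/T$. By (B.1), $E/T\le\rho+3\sqrt v$. Inserting this in (B.5) gives
$$4\sqrt v\ge\gamma\rho-O(\eta^2)-o(1).$$
Also $I=O(\eta)T$. So for small $\eta$, the ratio $N/T$ is bounded below by a positive constant depending only on $\epsilon$. It follows that $|x_1|,|x_2|\le\sqrt{E/N}=O(1)$. In particular, $x_1\ge\mu_k$ for small $\eta$.

Lemma A.1(d), (B.4) and the second condition in (4.1) now give
$$C_k\ge N_0D_3^2\big(1-O(\eta)\big)+Ng^2-O(\eta)T\ge\frac{1+\epsilon}2\rho T+Ng^2-O(\eta)T.$$
Add (B.6), and use $N(g^2-2g)\ge-N\ge-(N_1+N_2+E)/2$. By (B.5),
$$C\ge\frac{N_1+N_2+E}2+\frac{1+\epsilon}2\rho T-O(\sqrt\eta)T\ge\Big(1+\frac\epsilon2\Big)\rho T-O(\sqrt\eta)T.$$
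Since $\rho\ge\epsilon$, this is at least $\rho T$ for small $\eta$.

Steps 3 and 4 cover every false selection, so $\rho$ is a certificate. The exact rate follows from Lemma 3.1 and Proposition 4.1. ∎

## References

[1] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," *Proceedings of the Winter Simulation Conference*, pp. 577–585, 2004.

[2] C.-H. Chen, J. Lin, E. Yücesan, and S. E. Chick, "Simulation budget allocation for further enhancing the efficiency of ordinal optimization," *Discrete Event Dynamic Systems*, vol. 10, no. 3, pp. 251–270, 2000.

[3] D. Wu and E. Zhou, "Analyzing and provably improving fixed budget ranking and selection algorithms," arXiv:1811.12183, 2018.

[4] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," *Conference on Learning Theory*, 2023.

[5] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

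[6] Z. Li and Y. Wan, "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations," arXiv:2611.41669, 2026.

[7] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Best arm identification with fixed budget: A large deviation perspective," arXiv:2312.12137, 2023.

[8] G. Imbens, C. Qin, and S. Wager, "Admissibility of completely randomized trials: A large-deviation approach," arXiv:2506.05329, 2025.

[9] Y. Li and S. Gao, "Convergence rate analysis for optimal computing budget allocation algorithms," arXiv:2211.14722, 2022.

[10] C.-H. Chen, D. He, and M. Fu, "Efficient dynamic simulation allocation in ordinal optimization," *IEEE Transactions on Automatic Control*, vol. 51, no. 12, pp. 2005–2009, 2006.

[11] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, no. 1, pp. 1–42, 2016.

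[12] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *Advances in Neural Information Processing Systems*, 2022.
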